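# Near-Optimal Private Convex Empirical Risk Minimization for Every Pair of Norms in the Low-dimensional Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $(\epsilon,\delta)$-differentially private convex empirical risk minimization (ERM) in $\mathbb R^p$. The parameter lies in the unit ball $\Theta$ of one arbitrary norm, and the gradients lie in the unit ball $Q$ of another. For $\epsilon\le1$, $0\le\delta\le\epsilon^2/200$ and $n\ge p/\epsilon$ records, we show that the minimax excess risk is $\Gamma_\delta(\Theta,Q)/(\epsilon n)$, up to factors that are polylogarithmic in $n$ and $p$ and *independent of $\delta$*. Here $\Gamma_\delta$ is the Gaussian width of $\Theta$ times the largest Gaussian width of at most $1/\delta$ points of $Q$, minimized over linear changes of coordinates.

(a) The upper bound comes from a variant of objective perturbation that samples the perturbation from a data-dependent distribution and publishes it instead of the minimizer. It allows nonsmooth losses, convex regularizers, nonsymmetric constraint sets and every $n$.

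(b) The lower bound converts the optimality conditions for the coordinates into a tracing attack. The threshold $n\ge p/\epsilon$ cannot be lowered in general by more than logarithmic factors.

Under the same conditions, the same formula gives the optimal error for privately estimating the mean of points of $Q$ in an arbitrary norm. We make no claim about running time for general norms.

## 1. Introduction

**Problem Setting.** Let $\Theta,Q\subset\mathbb R^p$ be convex bodies with $Q=-Q$, and write $h_Q(v)=\max_{g\in Q}\langle g,v\rangle$. A data set $\mathcal D$ consists of $n$ convex losses $\ell_i:\Theta\to\mathbb R$ satisfying

$$|\ell_i(\theta)-\ell_i(\theta')|\le h_Q(\theta-\theta').\tag{1}$$

For differentiable losses this says that the gradients lie in $Q$. Given a public continuous convex regularizer $r$, put

$$F(\theta)=\sum_{i=1}^n\ell_i(\theta)+r(\theta).$$

The *excess risk* of $\theta$ is $(F(\theta)-\min_\Theta F)/n$.

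We also consider *mean estimation*, for $\Theta=-\Theta$. There the records are arbitrary points $g_1,\dots,g_n\in Q$, and an estimate $\hat g$ has error $h_\Theta(\hat g-\frac1n\sum_ig_i)$. Every norm has the form $h_\Theta$.

**Differential privacy.** Two data sets are neighbors if they differ by the replacement of one record.

**Definition 1 (Dwork et al., 2006)** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in E]+\delta$ for all neighbors $\mathcal D,\mathcal D'$ and all events $E$.*

Let $\mathcal R_{\rm erm}$ (with $r=0$) and $\mathcal R_{\rm mean}$ be the smallest worst-case expected errors that such algorithms can achieve in the two problems.

Kifer, Smith and Thakurta (2012) extended the objective perturbation method of Chaudhuri et al. (2011) to general constraints and regularizers. They also found that allowing $\delta>0$ improves its error bound by about $\sqrt p$. Their bounds measure both $\Theta$ and $Q$ by Euclidean radii, although their motivating examples, the $\ell_1$ and nuclear norms, are far from Euclidean. This leaves two questions. What does privacy cost in a given geometry? How much of that cost does a given $\delta$ remove?

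**Related Work.** Bassily et al. (2014) found the optimal Euclidean rates for $\delta=0$ and for polynomially small $\delta$. Steinke and Ullman (2016) determined the dependence on $\delta$ for one-way marginals. Talwar et al. (2014) introduced upper bounds involving the Gaussian width of $\Theta$. Asi et al. (2021) and Bassily et al. (2021) studied the classical non-Euclidean sequence norms. Gopi et al. (2023) gave an upper bound for a general norm in terms of the range of a strongly convex function.

For linear queries with Euclidean error, Hardt and Talwar (2010) and Bhaskara et al. (2012) gave nearly optimal mechanisms when $\delta=0$. Nikolov et al. (2013) showed that correlated Gaussian noise is nearly optimal when $\delta>0$, with an approximation factor that grows with $\log(1/\delta)$. Chen et al. (2026) give efficient pure-privacy algorithms for several structured problems.

We know of no earlier characterization, for either problem, that covers arbitrary pairs of norms.

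### 1.1. Our Contributions

#### 1.1.1. A FORMULA FOR THE COST OF PRIVACY

The Gaussian width of a set $A$ is $w(A)=\mathbb E\sup_{x\in A}\langle G,x\rangle$, where $G$ is a standard Gaussian vector. For $0\le\delta\le1/2$, with $1/0=\infty$, define

$$w_\delta(Q)=\sup\{w(S):S\subseteq Q,\ |S|\le1/\delta\},$$

$$\Gamma_\delta(\Theta,Q)=\inf_{T\text{ invertible}}\ w(T^{-\top}\Theta)\;w_\delta(TQ).$$

Throughout, $L=1+\ln p$, and $c,C$ denote positive universal constants.

**Theorem 1 (Main theorem)** *Let $\Theta,Q\subset\mathbb R^p$ be origin-symmetric convex bodies. If $0<\epsilon\le1$, $0\le\delta\le\epsilon^2/200$ and $n\ge p/\epsilon$, then*

$$\frac{c}{L^{23}}\cdot\frac{\Gamma_\delta(\Theta,Q)}{\epsilon n}\ \le\ \mathcal R_{\rm erm}\ \le\ C\ln^{5/2}(2np)\cdot\frac{\Gamma_\delta(\Theta,Q)}{\epsilon n},$$

$$\frac{c}{L^{23}}\cdot\frac{\Gamma_\delta(\Theta,Q)}{\epsilon n}\ \le\ \mathcal R_{\rm mean}\ \le\ C\cdot\frac{\Gamma_\delta(\Theta,Q)}{\epsilon n}.$$

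Thus pure privacy pays for the width of all possible gradients, while approximate privacy pays only for the widest $1/\delta$ of them. In this regime, minimizing a sum of nonsmooth convex functions costs about as much as estimating one average gradient. We have not optimized the logarithmic exponents.

The dependence on $\delta$ is not always the familiar $\sqrt{\ln(1/\delta)}$. Every exponent in $[0,1/2]$ occurs. At intermediate $\delta$, the optimal rate can be polynomially smaller than both the pure-privacy rate and the Gaussian-noise bound (Section 3.2).

#### 1.1.2. TECHNIQUES

**Publishing the perturbation.** Our algorithm weights each linear perturbation by the optimal value of the perturbed program. Two privacy arguments then apply together. Bounded sensitivity handles a net of $1/\delta$ gradients, and concentration of measure handles the remainder.

The shrinking schedule follows Feldman et al. (2020), and the concentration argument is in the spirit of Gopi et al. (2022). The sampling density is a penalized form of Shtarkov's normalized maximum likelihood; see Mourtada (2023).

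**From optimal coordinates to hard data sets.** We optimize over $T$ and apply Pisier's inequality, as in the classical theory of the $\ell$-position (Pisier, 1989). Dadush et al. (2018) took a related route to show that a quantity equivalent to $\Gamma_{1/2}$ approximates the vector balancing constant.

To capture small $\delta$, we construct a random gradient whose conditional mean is nearly linear in a hidden Gaussian vector, but which carries little information about that vector. We combine it with tracing (Dwork et al., 2015), replication of records (Steinke and Ullman, 2016), and conditioning to reduce correlations (Raghavendra and Tan, 2012).

**Structure of this paper.** Section 2 gives the algorithms. Section 3 gives the lower bound and examples. Appendix A lists the standard facts we use, and Appendices B–D contain the proofs.

## 2. Private Convex Optimization in an Arbitrary Geometry

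The substitution $(\theta,g)\mapsto(T^{-\top}\theta,Tg)$ preserves inner products, so it changes neither problem. In this section we choose coordinates in which

$$w(\Theta)\,\omega\le2\Gamma_\delta(\Theta,Q),\qquad\text{where }\omega=w_\delta(Q).$$

### 2.1. Tool: Nets and smooth densities

**Lemma 2** *Let $0\le\delta\le1/2$. There are a compact set $\mathcal N\subseteq Q$ and $\chi\ge0$ such that every point of $Q$ is within Euclidean distance $\chi$ of $\mathcal N$, and $w(\mathcal N\cup-\mathcal N)\le3\omega$. Moreover, $\chi\sqrt{\ln(1/\delta)}\le C\omega$ if $\delta>0$, and $\chi=0$ if $\delta=0$.*

Write $\|v\|_{\mathcal N}=\max_{g\in\mathcal N}|\langle g,v\rangle|$, and let $|v|$ be the Euclidean norm. Then

$$h_Q(v)\le\|v\|_{\mathcal N}+\chi|v|.\tag{2}$$

Call a random vector $\xi$ *$s$-subgaussian* if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{s^2|v|^2/2}$ for all $v$. The next observation is known; see, for example, Altschuler and Chewi (2024).

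**Lemma 3** *Suppose that $Z$ has density proportional to $e^{-V}$ on $\mathbb R^p$, and that $\nabla V$ is $s^{-2}$-Lipschitz. Then $s^2\nabla V(Z)$ is $s$-subgaussian.*

### 2.2. Application: Empirical risk minimization

Let $R$ be the Euclidean diameter of $\Theta$ and $D$ its diameter in the norm $h_Q$. The constant $C_0$ is from Fact 2 in Appendix A, and $c_0$ is a small universal constant.

---

**Algorithm 1** Published objective perturbation

1. Replace $\Theta$ by $\{\theta\in\Theta:r(\theta)\le\min_\Theta r+nD\}$. Fix a public point $z_0$ in this set.
2. Set $m=\lceil\log_2(2np)\rceil$ and $\Lambda=C_0\sqrt{\ln(4mn)}$.
3. For $t=1,\dots,m$:
   - Set $s_t=2^{1-t}R$, $\ \rho_t=6\Lambda\omega s_t$ and $\kappa_t=c_0\epsilon/(m\rho_t)$.
   - Set $\Theta_t=\{\theta\in\Theta:\|\theta-z_{t-1}\|_{\mathcal N}\le\rho_t\}$.
   - Draw $z_t\in\mathbb R^p$ with density proportional to $e^{-V_t}$, where

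$$V_t(z)=\min_{\theta\in\Theta_t}\left\{\kappa_tF(\theta)+\frac{|\theta-z_{t-1}|^2}{2s_t^2}+\frac{|\theta-z|^2}{2s_t^2}\right\}.\tag{3}$$

4. Return a minimizer of $r$ over $\{\theta\in\Theta:|\theta-z_m|\le\Lambda\sqrt p\,s_m\}$.

If any of these sets is empty, stop and return $z_0$.

---

As a function of $\theta$, the objective in (3) is a multiple of $F$, plus a ridge penalty, plus a linear term determined by $z$. It is therefore an objective perturbation program, but its minimizer is never released.

**Theorem 4 (Upper bound for ERM)** *Let $\Theta$ be any convex body, $Q$ a symmetric convex body, and $r$ a continuous convex regularizer. Let $n\ge1$, $0<\epsilon\le1$ and $0\le\delta\le1/2$. For convex losses satisfying (1), Algorithm 1 is $(\epsilon,\delta)$-differentially private. Its expected excess risk is at most $C\ln^{5/2}(2np)\,\Gamma_\delta(\Theta,Q)/(\epsilon n)$.*

Each density in Algorithm 1 is log-concave with condition number at most 2, and evaluating $V_t$ takes one convex minimization. We assume exact sampling. The coordinates and the net do not depend on the data, but we do not address the cost of computing them.

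### 2.3. Application: Mean estimation

For mean estimation, additive noise suffices and the logarithms disappear.

**Theorem 5 (Upper bound for means)** *For symmetric convex bodies $\Theta,Q$, and for $n\ge1$, $0<\epsilon\le1$ and $0\le\delta\le1/2$, we have $\mathcal R_{\rm mean}\le C\,\Gamma_\delta(\Theta,Q)/(\epsilon n)$.*

Lemmas 2 and 3 and Theorems 4 and 5 are proved in Appendix B.

## 3. Lower Bounds

### 3.1. Hard linear programs

Both lower bounds follow from one statement about linear optimization over a known subset of $\Theta$.

**Theorem 6** *Under the assumptions of Theorem 1, there are jointly random vectors $g_1,\dots,g_n\in Q$ and a nonempty compact convex set $A\subseteq\Theta$, taking finitely many values, with the following property. For each value of $A$, let $\mathcal M_A:Q^n\to A$ be $(\epsilon,\delta)$-differentially private. Then*

$$\mathbb E\Big[\max_{\theta\in A}\Big\langle\theta,\sum_ig_i\Big\rangle-\Big\langle\mathcal M_A(g_1,\dots,g_n),\sum_ig_i\Big\rangle\Big]\ \ge\ \frac{c\,\Gamma_\delta(\Theta,Q)}{\epsilon L^{23}}.\tag{4}$$

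The proof is in Appendices C and D.

**Proof of Theorem 1.** The upper bounds are Theorems 4 and 5.

Given a private mean estimator $\hat g$, let $\mathcal M_A$ maximize $\langle\theta,\hat g\rangle$ over $A$. The left side of (4) is at most $2n$ times the expected error of $\hat g$.

Given a private ERM algorithm, run it on the losses

$$\ell_i(\theta)=\tfrac12\Big(\min_{\theta'\in A}h_Q(\theta-\theta')-\langle\theta,g_i\rangle\Big).$$

They are convex and satisfy (1). Let $\mathcal M_A$ return an $h_Q$-nearest point of $A$ to the output. Moving to this point does not increase $F$. So the left side of (4) is at most $2n$ times the expected excess risk. ∎

### 3.2. Case Study: Vector and matrix norms

Suppose that $\Theta$ and $Q$ are both invariant under a compact orthogonal group that acts irreducibly. Then $T=I$ is optimal.

To see this, note that by polar decomposition we may take $T$ positive definite. The maps $B\mapsto w(B\Theta)$ and $B\mapsto w_\delta(BQ)$ are convex and invariant under conjugation by the group. Averaging over the group gives

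$$w(T^{-1}\Theta)\,w_\delta(TQ)\ \ge\ \frac{\operatorname{tr}T^{-1}\operatorname{tr}T}{p^2}\,w(\Theta)w_\delta(Q)\ \ge\ w(\Theta)w_\delta(Q).$$

Let $q=\min\{p,\lfloor\log_2(1/\delta)\rfloor\}$, and let $B_a$ be the unit ball of $\ell_a$.

| $\Theta$ | $Q$ | $\Gamma_\delta$, up to powers of $L$ |
|---|---|---|
| $B_a$ | $B_b$, $\ 2\le b\le\infty$ | $p^{3/2-1/a-1/b}\,q^{1/2}$ |
| $B_a$ | $B_b$, $\ 1\le b\le2$ | $p^{1-1/a}\,q^{1-1/b}$ |
| $d\times d$ operator norm ball | nuclear norm ball | $d^{3/2}\min\{d,q\}^{1/2}$ |

*Table 1: Under the conditions of Theorem 1, dividing by $\epsilon n$ gives the minimax rate up to logarithmic factors.*

The widths of the sets $\Theta$ are standard. The values of $w_\delta(Q)$ are obtained as follows.

- For $b\ge2$, the Euclidean radius $p^{1/2-1/b}$ gives the upper bound. Scaled sign vectors that are constant on $q$ nearly equal blocks attain it.
- For $b\le2$, separating the $q$ largest coordinates shows that $B_b\subseteq q^{1-1/b}B_1+q^{1/2-1/b}B_2$. Scaled sign vectors on $q$ coordinates attain the resulting bound, up to $\sqrt L$.
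- The nuclear norm ball has radius 1 and width $O(\sqrt d)$, and it contains a $d$-dimensional Euclidean unit ball.

The first row contains the Euclidean rate and the $\sqrt p$ gap observed by Kifer et al. (2012). The second shows that the gap disappears when $Q=B_1$.

Now take $b=4/3$ and $q\approx\sqrt p$. Gaussian noise gives the bound $\sqrt{\ln(1/\delta)}\,\Gamma_{1/2}$, and pure privacy gives $\Gamma_0$. Both exceed $\Gamma_\delta$ by a factor of about $p^{1/8}$.

**The threshold $n\ge p/\epsilon$.** Let $\Theta=B_2$, $Q=B_1$ and $r=0$, so that $\Gamma_\delta\ge c\sqrt p$. Setting to zero all coordinates of magnitude at most $\alpha$ changes each loss by at most $\alpha$. It also places the parameter in $B_2\cap\alpha^{-1}B_1$.

Applying Theorem 4 on this smaller set gives excess risk $\alpha+\tilde O(1/(\alpha\epsilon n))$. The best $\alpha$ gives $\tilde O((\epsilon n)^{-1/2})$. This is below $\sqrt p/(\epsilon n)$ when $\epsilon n$ is smaller than $p$ by a large enough polylogarithmic factor.

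We leave open the rate for $n<p/\epsilon$, and the lower bound for nonsymmetric $\Theta$.

## Appendix A. Notation and Standard Facts

We write $\|\cdot\|_K$ for the gauge of $K$, $P_U$ for orthogonal projection onto $U$, and $I(\cdot\,;\cdot)$ for mutual information in nats. Two-point subsets show that

$$\operatorname{diam}\Theta\le3w(\Theta),\qquad|g|\le2w_\delta(Q)\quad\text{for }g\in Q.\tag{5}$$

Facts 1 and 2 can be found in Vershynin (2018, Chapters 7 and 8), Facts 3–5 in Ledoux (2001), Fact 6 in Pisier (1989, Chapter 2), and Fact 8 in Dwork and Roth (2014).

1. **Sudakov.** If $N\ge2$ points are pairwise at least $\chi$ apart, their Gaussian width is at least $c\chi\sqrt{\ln N}$.
2. **Talagrand.** There is a universal $C_0\ge1$ with the following property. If $\xi$ is $s$-subgaussian and $A$ is compact and symmetric, then $\Pr[h_A(\xi)>C_0us\,w(A)]\le2e^{-u^2}$ for $u\ge1$. In particular, $\mathbb Eh_A(\xi)\le Cs\,w(A)$.
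3. **Herbst.** Under a $\mu$-strongly log-concave law, a $b$-Lipschitz function $f$ satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2b^2/(2\mu)}$ for all real $t$.
4. **Borell.** If $Z$ is log-concave and $\Pr[\|Z\|\le u]\ge3/4$ for some norm, then $\mathbb E\|Z\|\le Cu$.
5. **Talagrand–Maurey.** For a standard Gaussian $G$ and a closed set $A$, we have $\mathbb Ee^{\operatorname{dist}(G,A)^2/4}\le1/\Pr[G\in A]$.
6. **Pisier.** Let $f:\mathbb R^p\to\mathbb R^p$ take values in the unit ball of a norm, and let $B=\mathbb E[f(G)G^\top]$. Then $\mathbb E\|BG\|\le CL$.
7. **Entropy inequality.** $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^f$.
8. **Privacy.** Changing $J$ records turns the parameters $(\epsilon,\delta)$ into $(J\epsilon,\delta(e^{J\epsilon}-1)/\epsilon)$. If $P(E)\le e^\eta P'(E)+\delta'$ for all $E$, then some probability measure $\tilde P\le e^\eta P'$ is within total variation distance $\delta'$ of $P$.

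We also use two consequences of Jensen's inequality. The expected norm of a centered Gaussian vector is monotone in its covariance. For a uniform sign vector $\sigma$ and any matrix $B$, we have $\mathbb E\|B\sigma\|\le\sqrt{\pi/2}\,\mathbb E\|BG\|$.

## Appendix B. Proofs of the Upper Bounds

### B.1. Proofs of Lemmas 2 and 3

**Lemma 2.** If $\delta=0$, take $\mathcal N=Q$. Otherwise, choose $\lfloor1/\delta\rfloor$ points of $Q$ in turn, each as far as possible from those already chosen. Let $\chi$ be their covering radius. They are pairwise at least $\chi$ apart, so Fact 1 gives the bound on $\chi$. For any $g_1\in\mathcal N$,

$$w(\mathcal N\cup-\mathcal N)\le\mathbb E|\langle G,g_1\rangle|+2w(\mathcal N-g_1)\le3\omega.\qquad∎$$

**Lemma 3.** Smoothness gives $V(z-s^2v)\le V(z)-s^2\langle\nabla V(z),v\rangle+s^2|v|^2/2$. Hence

$$\mathbb Ee^{\langle v,s^2\nabla V(Z)\rangle}\le e^{s^2|v|^2/2}\,\mathbb Ee^{V(Z)-V(Z-s^2v)}=e^{s^2|v|^2/2}.\qquad∎$$

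### B.2. Privacy in Theorem 4

Fix the earlier outputs, and abbreviate $s=s_t$, $\rho=\rho_t$, $\kappa=\kappa_t$. Let $x(z)$ be the minimizer in (3). The function $V_t$ is a Moreau envelope, so

$$\nabla V_t(z)=(z-x(z))/s^2,\tag{6}$$

and this gradient is $s^{-2}$-Lipschitz. Completing the square gives

$$V_t(z)=\frac{|z-z_{t-1}|^2}{4s^2}+\min_{\theta\in\Theta_t}\left\{\kappa F(\theta)+\frac1{s^2}\Big|\theta-\frac{z+z_{t-1}}2\Big|^2\right\}.$$

The last term is convex in $z$. Thus $V_t$ is $1/(2s^2)$-strongly convex.

Suppose that a loss $\ell$ is replaced by $\ell'$.

**Step 1: The net.** Define

$$\tilde\ell(\theta)=\min_{\theta'\in\Theta_t}\{\ell(\theta')+\chi|\theta-\theta'|\}.$$

This function is convex and $\chi$-Lipschitz in the Euclidean norm. By (1) and (2), $\ell-2\rho\le\tilde\ell\le\ell$ on $\Theta_t$. Substituting $\tilde\ell$ for $\ell$ therefore lowers $V_t$ pointwise by an amount in $[0,2\kappa\rho]$. The normalized density changes by a factor of at most $e^{2\kappa\rho}$ in either direction. Make the same substitution for $\ell'$.

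**Step 2: The remainder.** If $\delta=0$, then $\tilde\ell$ and $\tilde\ell'$ are constant, and the two modified densities coincide. Assume $\delta>0$.

For each $z$, the two modified objectives are $2/s^2$-strongly convex in $\theta$, and they differ by a $2\kappa\chi$-Lipschitz function. Their minimizers are therefore within distance $\kappa\chi s^2$. By (6), the logarithm $f$ of the ratio of the modified densities is $\kappa\chi$-Lipschitz.

Apply Fact 3 under the first modified density, with $\sigma^2=2s^2\kappa^2\chi^2$. Since $\mathbb Ee^{-f}=1$, we get $\mathbb Ef\le\sigma^2/2$. So, except with probability $\delta/(2m)$,

$$f\le\sigma^2/2+\sigma\sqrt{2\ln(2m/\delta)}\le C\kappa\rho.$$

The last inequality uses $\kappa\rho\le1$ and the bound $\chi\sqrt{\ln(2m/\delta)}\le C\Lambda\omega$ from Lemma 2.

**Step 3: Composition.** Round $t$ is thus $(C\kappa\rho,\ e^{2\kappa\rho}\delta/(2m))$-differentially private. For small $c_0$, these parameters are at most $(\epsilon/m,\delta/m)$. The stopping tests and the output depend on the data only through the $z_t$. Basic composition finishes the proof. ∎

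### B.3. Utility in Theorem 4

Let $\hat\theta$ minimize $F$. Line 1 of the algorithm keeps $\hat\theta$ feasible and ensures that $F-F(\hat\theta)\le2nD$ on the feasible set. Below, $w$ is the width of the original $\Theta$. By (5), $D\le2R\omega\le6w\omega$.

Let $x_0=\hat\theta$, let $x_t$ be the minimizer in (3) at $z=z_t$, and put $\xi_t=z_t-x_t$. For $t\ge1$, Lemma 3 and (6) show that $\xi_t$ is $s_t$-subgaussian given the past. Set $\xi_t=0$ if the algorithm has already stopped.

By Fact 2 and a union bound, with probability at least $1-1/n$,

$$\|\xi_{t-1}\|_{\mathcal N}\le\rho_t\quad(1\le t\le m),\qquad|\xi_m|\le\Lambda\sqrt p\,s_m.\tag{7}$$

The case $t=1$ holds deterministically, by (5).

On the event (7), induction gives $x_{t-1}\in\Theta_t$ for every $t$, and $x_m$ is feasible in line 4. In particular, the algorithm does not stop early. Compare the values of (3) at $x_t$ and at $x_{t-1}$, and put $v=x_t-x_{t-1}$. This gives

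$$\kappa_t\big(F(x_t)-F(x_{t-1})\big)\le\frac{|\xi_{t-1}|^2+|v+\xi_t|^2-|v-\xi_{t-1}|^2-|\xi_t|^2}{2s_t^2}=\frac{\langle v,\xi_{t-1}+\xi_t\rangle}{s_t^2}.$$

The numerator on the right is at most $h_{\Theta-\Theta}(\xi_{t-1})+h_{\Theta-\Theta}(\xi_t)$. This sum is nonnegative, and by Fact 2 its expectation is at most $Cs_tw$. For the term $\xi_0$, use $h_{\Theta-\Theta}(\xi_0)\le R^2\le3s_1w$. Summing over $t$,

$$\mathbb E\big[(F(x_m)-F(\hat\theta))\,\mathbf 1_{(7)}\big]\le\sum_{t=1}^m\frac{Cw}{\kappa_ts_t}\le\frac{Cm^2\Lambda\,w\omega}{\epsilon}.$$

On (7), the output is within distance $2\Lambda\sqrt p\,s_m$ of $x_m$, and its regularizer is at most $r(x_m)$. Since $s_m\le R/(np)$, passing from $x_m$ to the output adds at most $C\Lambda w\omega$ to $F$. The complement of (7) contributes at most $2D$ in expectation. Dividing by $n$ proves the bound. ∎

### B.4. Proof of Theorem 5

Let $\pi(g)$ be a nearest point of $\mathcal N$ to $g$, and let $K=\operatorname{conv}(\mathcal N\cup-\mathcal N)$. We release two sums and add them.

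Release $\sum_i(g_i-\pi(g_i))$ by the $(\epsilon/2,\delta)$ Gaussian mechanism. Its sensitivity is $2\chi$, so by Lemma 2 the expected error is at most $C\omega w(\Theta)/\epsilon$. When $\delta=0$, this sum is zero and needs no noise.

Release $\sum_i\pi(g_i)+Z$, where $Z$ has density proportional to $e^{-V}$, with

$$V(z)=\min_y\left\{\frac\epsilon4\|y\|_K+\frac{|z-y|^2}{2s^2}\right\},\qquad s=C_1\omega/\epsilon.$$

A translation by an element of $2K$ changes $V$ by at most $\epsilon/2$. This release is therefore $(\epsilon/2,0)$-private.

Write $Z=y+\xi$, where $y$ is the minimizer at $Z$. By Lemma 3, $\xi$ is $s$-subgaussian. If $y\ne0$, optimality along the ray through $y$ gives

$$h_K(\xi)\ge\langle y,\xi\rangle/\|y\|_K=\epsilon s^2/4.$$

By Fact 2 and Markov's inequality, this has probability at most $1/8$ when $C_1$ is large. Applying the same two tools to $h_\Theta(\xi)$ shows that $h_\Theta(Z)\le Cs\,w(\Theta)$ with probability at least $3/4$. Fact 4 then gives $\mathbb Eh_\Theta(Z)\le C\omega w(\Theta)/\epsilon$. Divide the total by $n$. ∎

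## Appendix C. A Nearly Linear Gradient with Little Information

Assume from now on the hypotheses of Theorem 1. Set $N=\min\{\lfloor1/\delta\rfloor,5^p\}$, and define two norms on $p\times p$ matrices:

$$\phi(B)=\mathbb Eh_\Theta(BG),\qquad\psi(B)=\max_{S\subseteq Q,\ |S|\le N}w(BS).$$

Some $S\subseteq Q$ with $|S|\le5^p$ satisfies $Q\subseteq S+\frac12Q$, and hence $w(BQ)\le2w(BS)$. It follows that $\psi(B)\ge w_\delta(BQ)/2$.

The product $\phi(T^{-1})\psi(T)$ is scale invariant and tends to infinity with the condition number of $T$, so it attains its minimum. Choose coordinates in which the minimum is at $T=I$. In the remaining appendices,

$$w=\phi(I),\qquad\omega=\psi(I),\qquad\text{so that}\quad w\omega\ge\Gamma_\delta(\Theta,Q)/2.$$

**Lemma 7** *There are a subspace $U$ of dimension $k\ge1$, numbers $a,b>0$ and $1\le h\le6\ln N$, and a random pair $(G,Y)$ with the following properties. The vector $G$ is standard Gaussian on $U$, the vector $Y$ takes finitely many values in $Q$, and:*

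*(a) $\mathbb E\|aG\|_\Theta\le1/100$, and $ak\ge cw/L^3$.*

*(b) $I(G;Y)\le h$, and $|Y|\le\varrho:=C\omega/\sqrt h$.*

*(c) The function $y(G)=\mathbb E[P_UY\mid G]$ satisfies $\mathbb E|y(G)-bG|^2\le b^2k/10^4$, and $bk\ge c\omega/L^4$.*

**Proof.** Let $G_0$ be standard Gaussian on $\mathbb R^p$.

**Step 1: Optimality conditions.** Let $\theta(G_0)$ and $Y_S(G_0)$ be the almost surely unique maximizers of $\langle G_0,\cdot\rangle$ over $\Theta$ and over $S$. Define $M$ by

$$\mathbb E[\theta(G_0)G_0^\top]=wM.$$

By Gaussian integration by parts, $wM$ is the Hessian at zero of the convex function $x\mapsto\mathbb Eh_\Theta(x+G_0)$. Thus $M$ is symmetric and positive semidefinite, and its trace is one. For the same reason, each matrix $\mathbb E[Y_S(G_0)G_0^\top]$ is symmetric. These matrices are the gradients at $I$ of $\phi$ and of $B\mapsto w(BS)$, respectively.

Differentiate the minimized product along $T=I+tH$ as $t\downarrow0$. This gives $\psi'(I;H)\ge\omega\langle M,H\rangle$ for every $H$, so $\omega M\in\partial\psi(I)$.

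The function $\psi$ is a maximum of convex functions indexed continuously by the compact set $Q^N$. Its subdifferential is therefore the convex hull of the active gradients. Hence there is a random set $S\subseteq Q$, independent of $G_0$ and taking finitely many values, such that $|S|\le N$ and

$$\mathbb E[Y_S(G_0)G_0^\top]=\omega M.\tag{8}$$

Since $\sum_{i\le p}1/i\le L$, there is an index $k_0$ for which the $k_0$-th largest eigenvalue of $M$ is at least $\lambda:=1/(k_0L)$. Let $E$ be the span of the top $k_0$ eigenvectors.

**Step 2: Selecting one scale.** Order each $S$ by the farthest-point rule of Lemma 2. For $j\ge0$, let $\pi_j$ send a point to a nearest one among the first $2^{2^j}$ points. Put $\pi_{-1}=0$. Stop at the first $j$ with $2^{2^j}\ge N$. There are $\tau\le CL$ levels.

By Fact 1, $|g-\pi_jg|\le C\omega2^{-j/2}$ for $g\in S$. Also $|g|\le2\omega$. The increments

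$$\Delta_j(S,G_0)=\tfrac12\big(\pi_jY_S(G_0)-\pi_{j-1}Y_S(G_0)\big)$$

therefore lie in $Q$ and have length at most $C\omega/\sqrt{h_j}$, where $h_j=2^{j+1}\le6\ln N$. For fixed $S$, the increment $\Delta_j$ takes at most $e^{h_j}$ values.

Let $B_j=\mathbb E[\Delta_jG_0^\top]$. By (8), $\sum_jP_EB_j$ has $k_0$ singular values of size at least $\omega\lambda/2$. So some $P_EB_j$ has $k\ge k_0/\tau$ singular values of size at least

$$b_0:=\omega\lambda/(2\tau).$$

Otherwise the sum would be a matrix of rank less than $k_0$ plus a matrix of norm less than $\omega\lambda/2$.

Fix this $j$ and set $h=h_j$. Let $U\subseteq E$ be spanned by the corresponding left singular vectors. The singular value decomposition gives a linear map $O:U\to\mathbb R^p$ of norm at most one with $P_UB_jO=b_0I_U$. Note that $k\lambda\ge c/L^2$.

**Step 3: Proof of (a).** Fact 6 gives $\mathbb E\|wMG_0\|_\Theta\le CL$. Since $\lambda^2P_U\preceq M^2$, the choice $a=cw\lambda/L$ satisfies (a).

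**Step 4: Linearization.** We use the polynomial device from the proof of Pisier's inequality. For $x\in U$, put

$$f(x)=\mathbb E\,P_U\Delta_j\big(S,\ Ox+(I-OO^\top)^{1/2}G_0\big).$$

Then $|f|\le C\omega$. Let $G$ be an independent standard Gaussian on $U$. The vector $G_1=OG+(I-OO^\top)^{1/2}G_0$ is standard Gaussian, and $\mathbb E[G\mid G_1]=O^\top G_1$. Hence $\mathbb E[f(G)G^\top]=P_UB_jO=b_0I_U$. In other words, the degree-one Hermite component of $f$ is $b_0x$.

By Bernstein's inequality, every polynomial $P$ of degree at most $d$ satisfies $|P'(0)|\le2d\max_{|t|\le1/2}|P(t)|$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation $\|\nu\|\le2d$, such that $\int P\,d\nu=P'(0)$ for all these polynomials.

Given $G$, draw $t$ from $|\nu|/\|\nu\|$, and draw fresh copies of $S$ and $G_0$. Set

$$Y=\frac{d\nu}{d|\nu|}(t)\cdot\Delta_j\big(S,\ tOG+(I-t^2OO^\top)^{1/2}G_0\big).$$

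This vector lies in $Q$, because $Q$ is symmetric. Since $(t,S)$ is independent of $G$, we have $I(G;Y)\le I(G;Y\mid t,S)\le h$. This proves (b).

Let $\mathsf U_t$ be the Gaussian noise operator, which multiplies the degree-$i$ Hermite component by $t^i$. By construction,

$$\|\nu\|\,y=\int\mathsf U_tf\,d\nu(t).$$

The integral preserves degree one and removes all other degrees up to $d$. It multiplies each higher degree by a number of magnitude at most $d2^{-d}$. By orthogonality,

$$\Big(\mathbb E\big|\,\|\nu\|\,y(G)-b_0G\,\big|^2\Big)^{1/2}\le Cd2^{-d}\omega.$$

Since $b_0\ge c\omega/(pL^2)$, the choice $d=\lceil C'L\rceil$ makes this at most $b_0/100$, for a large constant $C'$. Then $b=b_0/\|\nu\|$ satisfies (c). ∎

## Appendix D. Proof of Theorem 6

Take the objects from Lemma 7, and put $K=\lceil C_2L^8\rceil$. The constant $C_2$ is large compared with the constants in that lemma. We treat $h<4K$ and $h\ge4K$ separately. In both cases, the data set is padded to size $n$ with zero vectors.

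### D.1. The case $h<4K$: reconstruction

**Step 1: Independent gradients.** Let $P$ be the projection onto a subspace of $U$ of dimension at least $k/2$. Lemma 7(c) gives

$$\mathbb E\langle G,PY\rangle\ge0.49\,bk.$$

Apply Fact 7 to a multiple of $\langle G,PY\rangle$, with the product of the marginals as the reference law. Optimizing the multiple gives

$$\mathbb E\langle G,PY\rangle\le\sqrt{2h}\,\max_{g\in Q}|Pg|.$$

Therefore

$$\max_{g\in Q}|Pg|\ge\beta:=\frac{bk}{3\sqrt h}.\tag{9}$$

Let $m=\lfloor k/2\rfloor+1\le k$. Choose $v_1,\dots,v_m\in Q$ to maximize the volume spanned by their projections onto $U$. By (9), each projection is at distance at least $\beta$ from the span of the others. Otherwise, exchanging one vector would increase the volume.

Let $V$ have columns $P_Uv_i$, and let $H=V^\top V$. The distance bound says that $(H^{-1})_{ii}\le\beta^{-2}$. Hence at most $m/100$ eigenvalues of $H$ are below $\beta^2/100$. Let $\Pi$ be the projection onto the remaining eigenvectors.

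**Step 2: The instance.** Put $\alpha=a\beta/10$ and

$$A=\Big\{\theta\in\Theta:\sum_{i=1}^m\langle\theta,v_i\rangle^2\le\alpha^2m\Big\}.$$

Draw independent uniform signs $\sigma_1,\dots,\sigma_m$. The data set has $J=\lfloor1/\epsilon\rfloor$ copies of each $\sigma_iv_i$. This uses $mJ\le p/\epsilon\le n$ records.

**Step 3: The optimum.** The map $(\beta/10)VH^{-1}\Pi$ is a contraction into $U$. Let $\theta_\sigma=\alpha VH^{-1}\Pi\sigma$. By Lemma 7(a),

$$\mathbb E\|\theta_\sigma\|_\Theta\le\sqrt{\pi/2}\,/100.$$

Also $V^\top\theta_\sigma=\alpha\Pi\sigma$. So $\theta_\sigma\in A$ with probability at least $0.98$. Using $0\in A$ on the remaining event,

$$\mathbb E\max_{\theta\in A}\sum_i\sigma_i\langle\theta,v_i\rangle\ge\alpha\big(\mathbb E|\Pi\sigma|^2-0.02m\big)\ge0.97\,\alpha m.$$

**Step 4: A private output.** Let $\theta\in A$ be the output of $\mathcal M_A$, and put $u_i=\mathbb E[\sigma_i\mid\theta]$. By Fact 8, the laws of $\theta$ given $\sigma_i=\pm1$ satisfy the privacy inequality with parameters $(1,\delta')$, where $\delta'\le2\delta/\epsilon\le0.01$.

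These two laws have densities $1\pm u_i$ with respect to the law of $\theta$. Since

$$(1+u)-e(1-u)=(1+e)(u-\tanh\tfrac12),$$

we obtain $\mathbb E(|u_i|-\tanh\frac12)_+\le\delta'$. Thus $\mathbb Eu_i^2\le\tanh^2\frac12+2\delta'\le1/4$. By Cauchy–Schwarz,

$$\mathbb E\sum_i\sigma_i\langle\theta,v_i\rangle=\mathbb E\sum_iu_i\langle\theta,v_i\rangle\le\alpha m/2.$$

The left side of (4) is therefore at least

$$0.47\,J\alpha m\ \ge\ \frac{c\,(ak)(bk)}{\epsilon\sqrt h}\ \ge\ \frac{c\,w\omega}{\epsilon L^{11}}.$$

### D.2. The case $h\ge4K$: tracing

Put $\eta=h/K\ge4$. By Lemma 7,

$$0.99\,bk\le\mathbb E\langle G,Y\rangle\le\varrho\sqrt k.$$

Hence $k\ge ch/L^8$. Since $\varrho\sqrt\eta=C\omega/\sqrt K$, a large choice of $C_2$ ensures that

$$k\ge100,\qquad6\varrho\sqrt\eta\le0.2\,bk.\tag{10}$$

**Step 1: Making the records nearly independent.** Let $Y_1,Y_2,\dots$ be copies of $Y$ that are conditionally independent given $G$. Put

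$$m=\max\Big\{1,\Big\lfloor\frac k{128Kh}\Big\rfloor\Big\}\ \ge\ \frac k{256Kh}.$$

We claim that there is a $j$ for which the prefix $W=(Y_1,\dots,Y_j)$ and the next $m$ vectors $Z_i=Y_{j+i}$ satisfy

$$I(G;W)\le k/128,\qquad I(Z_i;Z_{-i}\mid W)\le\eta\quad(1\le i\le m).\tag{11}$$

If $m=1$, take $j=0$. Otherwise, let $\mathsf H$ denote entropy and consider

$$\iota_j=\mathsf H(Y_{j+1}\mid Y_1,\dots,Y_j)-\mathsf H(Y\mid G).$$

This sequence is nonincreasing and lies in $[0,h]$. So some $j\in\{0,m,\dots,(K-1)m\}$ has $\iota_j-\iota_{j+m}\le\eta$. By exchangeability,

$$I(Z_i;Z_{-i}\mid W)=\iota_j-\iota_{j+m-1}\le\eta.$$

Also $I(G;W)\le jh\le k/128$. This proves (11).

**Step 2: The instance.** Put $t=\sqrt\eta/\varrho$ and

$$A_W=\Big\{x\in U:\ ax\in\Theta,\ \ |x|\le3\sqrt k,\ \ \mathbb E\big[e^{t\langle x,Z_1\rangle}\mid W\big]\le e^\eta\Big\}.$$

This set is compact and convex, and it contains zero. Let $A=aA_W$.

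The data set has $J=\lfloor\eta/\epsilon\rfloor$ copies of each $Z_i$. Since $h\le6\ln N\le10p$, the number of records used is

$$mJ\le\max\{k,h/K\}/\epsilon\le p/\epsilon\le n.$$

**Step 3: The optimum.** Fix $W$, and let $x$ be an independent standard Gaussian on $U$. The exponential moment in the definition of $A_W$ then has mean at most $e^{t^2\varrho^2/2}=e^{\eta/2}$. By Markov's inequality, $A_W$ has Gaussian measure at least

$$1-\tfrac1{100}-\tfrac19-e^{-2}>\tfrac12.$$

Let $x^*$ be the Euclidean projection of $G$ onto $A_W$. Facts 5 and 7, together with (10) and (11), give

$$\mathbb E|G-x^*|^2\le4\big(I(G;W)+\ln2\big)\le k/16.$$

The vector $x^*\in U$ depends only on $(G,W)$, and $\mathbb E[P_UZ_i\mid G,W]=y(G)$. By Lemma 7(c) and Cauchy–Schwarz,

$$\mathbb E\langle x^*,Z_i\rangle=\mathbb E\langle x^*,y(G)\rangle\ge bk-\frac{bk}4-\frac{3bk}{100}\ge0.7\,bk.\tag{12}$$

**Step 4: A private output.** Write the output of $\mathcal M_A$ as $aX$, with $X\in A_W$. Fix $i$. Let $aX'$ be the output when the $J$ copies of $Z_i$ are replaced by zeros.

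Given $(W,Z)$, the laws of $X$ and $X'$ satisfy the privacy inequality with parameters $(\eta,\delta')$, where

$$\delta'\le e^\eta\delta/\epsilon\le e^\eta\sqrt\delta\le e^{h/K-h/12}\le1/p.$$

Here we used $\delta\le\epsilon^2$, $h\le6\ln(1/\delta)$ and $h\ge4K$. By Fact 8, there is a random $\tilde X\in A_W$ that equals $X$ except with probability $1/p$, and whose conditional law is at most $e^\eta$ times that of $X'$.

Define a reference law as follows. Generate $(W,Z_{-i},X')$ as above. Then draw $Z_i$ from its law given $W$, conditionally independently of the rest. By the chain rule and (11), the law of $(W,Z,\tilde X)$ has relative entropy at most $\eta+\eta$ with respect to this reference law.

Under the reference law, $\mathbb Ee^{t\langle X',Z_i\rangle}\le e^\eta$, because $X'\in A_W$. Fact 7 gives $t\,\mathbb E\langle\tilde X,Z_i\rangle\le3\eta$. Since $|\langle x,Z_i\rangle|\le3\sqrt k\,\varrho$ on $A_W$, it follows from (10) that

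$$\mathbb E\langle X,Z_i\rangle\le3\varrho\sqrt\eta+\frac{6\sqrt k\,\varrho}p\le6\varrho\sqrt\eta\le0.2\,bk.\tag{13}$$

By (12) and (13), the left side of (4) is at least

$$\frac{Jm\,abk}2\ \ge\ \frac{(ak)(bk)}{1024\,K^2\epsilon}\ \ge\ \frac{c\,w\omega}{\epsilon L^{23}}.$$

Since $w\omega\ge\Gamma_\delta(\Theta,Q)/2$, the two cases together prove Theorem 6. ∎
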